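\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{\LARGE \bf A Complexity Dichotomy for Best Response Networks in Multi-Layer Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-layer network formation, a designer pays $c$ per edge and earns a nonincreasing benefit $b(k)$ for each pair of nodes that are adjacent in a reference layer and $k$ hops apart in the designed layer. Moradi Shahrivar and Sundaram proved that finding an optimal layer is NP-hard, using benefit functions with $b(2)=b(3)=b(4)$ and a restricted range of costs. We determine the complexity for every fixed choice of $b$ and $c$ (with rational, efficiently computable values). If $0<b(1)-b(2)<c$ and $b(k)<b(2)$ for some finite $k$, the problem is NP-hard and APX-hard. In all other cases it is solvable in polynomial time. In the hard cases, we give a constant-factor approximation when $c<b(1)$. When instead $c>b(1)+b(2)$, we show that it is NP-complete to decide whether any network has positive utility, so that no approximation ratio is achievable in polynomial time unless P${}={}$NP.
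\end{abstract}

\section{Introduction}

Communication, transportation and social networks are shaped by a trade-off between the cost of links and the value of short routes. This trade-off underlies the connections model of Jackson and Wolinsky \cite{JW} and the network creation game of Fabrikant et al.\ \cite{Fab}. Both models treat all pairs of nodes alike. In many applications, however, only some pairs need to reach each other, and those pairs form a second layer of the network.

Moradi Shahrivar and Sundaram \cite{MS} introduced a model for this situation. A reference layer lists the pairs that matter. The designer builds another layer at a cost of $c$ per edge, and receives $b(k)$ for each listed pair at distance $k$. An optimal layer is called a \emph{best response}. The main theorem of \cite{MS} states that finding a best response is NP-hard. Its proof is a reduction from the tree $4$-spanner problem, and requires $b(2)=b(3)=b(4)$ and $b(1)-b(2)<c<b(1)$. The same argument applies to a plateau $b(2)=\dots=b(t)>b(t+1)$ whenever the tree $t$-spanner problem is hard. This holds for $t\ge4$ by Cai and Corneil \cite{CC}, and for $t=3$ by a recent result of Chan et al.\ \cite{Chan}. But tree $2$-spanners can be found in polynomial time \cite{CC}. The argument therefore covers no strictly decreasing benefit function, and in particular misses the geometric benefits of the connections model. It also gives no information about approximation, which is posed as an open problem in \cite{MS}.

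Here, we classify every fixed benefit function and edge cost. We show that the problem is APX-hard when $0<b(1)-b(2)<c$ and $b$ drops below $b(2)$ at some finite distance. For all remaining choices we give a polynomial-time algorithm. Thus, unless P${}={}$NP, each version of the problem either can be solved exactly in polynomial time or has no polynomial-time approximation scheme.

We then study the approximability of the hard cases. For $c<b(1)$, the better of two simple networks is within an explicit constant factor of the optimum. For $c>b(1)+b(2)$, it is NP-complete even to decide whether the designer can do better than building nothing. An example shows that, unless P${}={}$NP, the coefficient of $b(2)$ in this condition cannot be lowered below $1/2$. In the intermediate range $b(1)\le c\le b(1)+b(2)$ we prove APX-hardness, but do not determine when a constant ratio is possible.

\section{Definitions}

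Graphs (or networks) are finite, simple and undirected. For $G=(N,E)$ and $S\subseteq N$, let $E[S]$ be the set of edges with both ends in $S$. If $H$ is a graph on $N$ and $e=xy$ is a pair of nodes, then $d_H(e)$ is the distance between $x$ and $y$ in $H$. It is $\infty$ if they lie in different components. For $F\subseteq E$, the rank $\rk F$ is $|N|$ minus the number of components of $(N,F)$.

An algorithm for a maximization problem has \emph{ratio} $\rho\ge1$ if its output always has value at least $1/\rho$ times the optimum. An APX-hard problem has no polynomial-time algorithm with ratio $1+\varepsilon$, for some $\varepsilon>0$, unless P${}={}$NP. APX-hardness is transferred by \emph{L-reductions} \cite{PY}. These are polynomial-time reductions in which the new optimum is at most a constant times the old one, and solutions can be mapped back with their additive error multiplied by at most a constant.

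We write $\tau(X)$ and $\alpha(X)$ for the vertex cover number and the independence number of a graph $X$. On cubic ($3$-regular) graphs, the vertex cover and independent set decision problems are NP-complete, and minimum vertex cover is APX-hard \cite{GJ,AK}.

\section{Two-Layer Distance-Based Utility}

Throughout the paper, a \emph{pair} $(b,c)$ consists of a rational edge cost $c>0$ and a nonincreasing benefit function $b:\{1,2,\dots\}\cup\{\infty\}\to\mathbb{Q}_{\ge0}$ with $b(\infty)=0$. We assume that $b(k)$ is computable in time polynomial in $k$. The utility of a network $H=(N,E_H)$ with respect to a reference network $G=(N,E)$ is
\begin{equation}\label{eq:u}
u(H|G)=\sum_{e\in E}b(d_H(e))-c|E_H|.
\end{equation}
A maximizer is a \emph{best response} (BR) to $G$, and we denote its utility by $\opt(G)$. The empty network shows that $\opt(G)\ge0$.

\begin{definition}
{\bf Best Response Network Problem BRN$(b,c)$.}\\
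INSTANCE: A network $G$ and a rational number $r$.\\
QUESTION: Is $\opt(G)\ge r$?
\end{definition}

The pair $(b,c)$ is not part of the instance, and our constants may depend on it. The problem is in NP, since \eqref{eq:u} can be evaluated in polynomial time. The proof of Theorem~1 in \cite{MS} establishes the following.

\begin{proposition}[\cite{MS}]
If $b(1)>b(2)=b(3)=b(4)>b(5)$ and $b(1)-b(2)<c<b(1)$, then BRN$(b,c)$ is NP-hard.
\end{proposition}

It is convenient to rewrite \eqref{eq:u}. Whenever $b(2)>0$, we scale $b$ and $c$ in the proofs so that $b(2)=1$, and set
\[
\delta=b(1)-1,\qquad \gamma=c-\delta.
\]
Call an edge of $H$ \emph{foreign} if it is not in $E$, and let $f(H)$ be the number of foreign edges. Each edge of $E\cap E_H$ earns $1+\delta$, and each other edge of $E$ earns at most $1$. Hence
\begin{equation}\label{eq:norm}
u(H|G)=\sum_{e\in E}\min\{1,b(d_H(e))\}-\gamma|E_H|-\delta f(H).
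\end{equation}

\section{The Complexity of Best Response Networks}

\begin{definition}
A pair $(b,c)$ is \emph{hard} if $0<b(1)-b(2)<c$ and $b(k)<b(2)$ for some finite $k$.
\end{definition}

Our main result justifies this name.

\begin{theorem}\label{thm:main}
Fix a pair $(b,c)$.
\begin{enumerate}
\item If the pair is not hard, a BR to any network can be computed in polynomial time.
\item If the pair is hard, BRN$(b,c)$ is NP-complete, and maximizing \eqref{eq:u} is APX-hard.
\end{enumerate}
\end{theorem}

\begin{example}
Let $b(k)=\beta^k$ for a rational $\beta\in(0,1)$, as in the connections model. The problem is solvable in polynomial time for $c\le\beta-\beta^2$, and is APX-hard for every larger cost.
\end{example}

We begin with bounds on the optimal utility, which give the first part of the theorem. We then introduce the structure used in both of our reductions.

\subsection{Bounds on the Utility and the Tractable Cases}

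For rational $\theta>0$, define
\[
U_\theta(G)=\max_{\mathcal P}\sum_{S\in\mathcal P}\bigl(|E[S]|-\theta(|S|-1)\bigr),
\]
where $\mathcal P$ ranges over the partitions of $N$. Computing this quantity is the optimal attack problem solved by Cunningham \cite{Cun}. We recall why it is tractable.

\begin{lemma}\label{lem:part}
We have $U_\theta(G)=\max_{F\subseteq E}(|F|-\theta\rk F)$. An optimal partition whose parts induce connected subgraphs of $G$ can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
The edges inside the parts of a partition have rank at most $\sum_S(|S|-1)$. This gives one inequality. Conversely, for any $F\subseteq E$, the components of $(N,F)$ form a partition into connected parts with value at least $|F|-\theta\rk F$. Finally, $\theta\rk F-|F|$ is a submodular function of $F$, and so can be minimized in polynomial time \cite{GLS}.
\end{IEEEproof}

The next lemma extends the comparison with a star in \cite{JW} and the upper bound in \cite[Lemma~4]{MS}.

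\begin{lemma}\label{lem:bounds}
Suppose $b(2)=1$ and $\gamma>0$. Then $\opt(G)\le U_\gamma(G)$. For any partition $\mathcal P$, a network consisting of a star on each part has utility at least $\sum_{S\in\mathcal P}(|E[S]|-c(|S|-1))$.
\end{lemma}
\begin{IEEEproof}
A component of $H$ with node set $S$ has at least $|S|-1$ edges, and so contributes at most $|E[S]|-\gamma(|S|-1)$ to \eqref{eq:norm}. A star on $S$ costs $c(|S|-1)$ and earns at least $1$ from every edge of $E[S]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
Every network $H$ satisfies
\begin{equation}\label{eq:basic}
u(H|G)\le b(2)|E|+\bigl(b(1)-b(2)-c\bigr)|E\cap E_H|.
\end{equation}
If $c\le b(1)-b(2)$, then $H=G$ maximizes the right-hand side and attains it (compare \cite[Lemma~7]{MS}). If $c>b(1)-b(2)$ and $b(2)=0$, the right-hand side is nonpositive and the empty network is a BR.

Otherwise we may assume $b(2)=1$ and $\gamma>0$. Use Lemma~\ref{lem:part} to find a partition into connected parts that attains $U_\gamma(G)$. Since the pair is not hard, there are two cases. If $b(1)=b(2)$, then $\gamma=c$, and a star on each part gives utility at least $U_\gamma(G)$. If $b(k)=1$ for all finite $k\ge2$, take a spanning tree of the subgraph of $G$ induced by each part. By \eqref{eq:norm}, this gives utility $U_\gamma(G)$. In both cases the network is a BR by Lemma~\ref{lem:bounds}.
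\end{IEEEproof}

\subsection{Some Properties of Ears}

For a hard pair, scaled so that $b(2)=1$, we have $\gamma,\delta>0$. Define
\[
t=\max\{k:b(k)=1\},\qquad \eta=1-b(t+1),\qquad \lambda=\tfrac12\min\{\gamma,\delta,\eta\}.
\]
Then $2\le t<\infty$, $0<\eta\le1$ and $0<\lambda\le1/2$. An edge $e\in E$ is \emph{stretched} by $H$ if $d_H(e)>t$. In the sum in \eqref{eq:norm}, a stretched edge contributes at most $1-\eta$, and any other edge contributes $1$.

The following structure adapts the forcing paths used in hardness proofs for spanners \cite{Cai,CC}.

\begin{definition}
Let $A$, $Z$ and $\{y\}$ be disjoint sets of nodes. A \emph{crossing path} is a path from a node of $A$ to $y$ that has at least one inner node and has all of its inner nodes in $Z$. These sets form an \emph{ear} of $G$ from $A$ to $y$, with \emph{body} $Z$ and \emph{backbone} $P$, if:
\begin{itemize}
\item[(E1)] $P$ is a crossing path of length $t$ in $G$, and $G$ has no shorter crossing path;
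\item[(E2)] every path of $G$ of length at most $t$ that starts at an inner node of $P$ and avoids $A\cup\{y\}$ lies in $Z$.
\end{itemize}
A network $H$ \emph{violates} the ear if it has no edge between $A$ and $y$.
\end{definition}

\begin{lemma}\label{lem:ear}
Let $\mathcal E$ be a family of ears violated by $H$, with disjoint bodies and edge-disjoint backbones. Let $f'$ be the number of foreign edges that meet their bodies, $\ell'$ the number of stretched edges on their backbones, and $\chi$ the number of these ears that have a crossing path in $H$. Then
\[
\lambda|\mathcal E|\le\delta f'+\frac{\eta}{2}\ell'+\frac{\gamma}{2}\chi .
\]
\end{lemma}
\begin{IEEEproof}
It suffices to show that $|\mathcal E|\le2f'+\ell'+\chi$. A foreign edge meets at most two bodies. So if this inequality fails, some ear has no foreign edge meeting its body $Z$, no stretched edge on its backbone $x_0x_1\cdots x_t$, and no crossing path in $H$. Here $x_0\in A$ and $x_t=y$.

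Call a node \emph{reachable} if it is connected to $A$ in the subgraph of $H$ induced by $A\cup Z\cup\{y\}$. Then $x_0$ is reachable and $y$ is not. Choose $i$ such that $x_i$ is reachable and $x_{i+1}$ is not. Since $x_ix_{i+1}$ is not stretched, $H$ has a path $P'$ of length at most $t$ from $x_i$ to $x_{i+1}$.

Follow $P'$ from either end. Until it first meets $A\cup\{y\}$, it uses edges of $G$ and stays in $Z$. This follows step by step from (E2) and the absence of foreign edges at $Z$. In particular, $P'$ must meet $A\cup\{y\}$, as otherwise $x_{i+1}$ would be reachable. Its first node in this set is reachable, and so lies in $A$. Its last node in this set is not reachable, and so equals $y$.

These two nodes cut $P'$ into three pieces. The outer pieces, joined by the edge $x_ix_{i+1}$, form a crossing path in $G$; there is an inner node because $t\ge2$. By (E1), their total length is at least $t-1$. The middle piece has length at least $2$, since the ear is violated. Thus $P'$ has length at least $t+1$, a contradiction.
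\end{IEEEproof}

Crossing paths will be charged to the number of edges of $H$ by means of the following count.

\begin{lemma}\label{lem:count}
Let $H$ be a graph with $\kappa$ components. Let $H_0$ be a subgraph that has at least one node, has $m_0$ edges, and omits $n_0$ nodes of $H$. Then $H$ has at least $m_0+n_0-(\kappa-1)$ edges.
\end{lemma}
\begin{IEEEproof}
Identify the nodes of $H_0$ and delete all loops, which include the edges of $H_0$. The resulting multigraph has $n_0+1$ nodes and at most $\kappa$ components, so it has at least $n_0+1-\kappa$ edges.
\end{IEEEproof}

\subsection{Proof of APX-Hardness}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $X=(V,E_X)$ be a cubic graph. The reference network $G=(N,E)$ has a \emph{core} $K=V\cup\{h\}$, where $h$ is a new node. Its edges inside the core are those of $E_X$ and all edges $hv$ with $v\in V$.

For each edge $vw\in E_X$, with its ends listed in an arbitrary order, create two \emph{requirements}: $(\{v\},w)$ and $(\{v,w\},h)$. A network \emph{meets} a requirement $(A,y)$ if it has an edge between $A$ and $y$. Set $q=\lceil4\gamma\rceil$ and $M=\lceil\gamma/\lambda\rceil$. For each requirement $(A,y)$, repeat the following $M$ times. Add new sets $Z_1,\dots,Z_{t-1}$ of $q$ nodes each, put $Z_0=A$ and $Z_t=\{y\}$, and make $Z_{i-1}\cup Z_i$ a clique for $1\le i\le t$. This produces an ear with body $Z_1\cup\dots\cup Z_{t-1}$, whose backbone is any path taking one node from each $Z_i$ in order.

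Each of these cliques has at least $q+1$ nodes, and their union is connected and spans $N$. Every nontrivial cut therefore splits one of them, so $G$ is $q$-edge-connected. Put
\[
\Omega=|E|-\gamma\bigl(|N\setminus K|+|E_X|\bigr).
\]
We claim that
\begin{equation}\label{eq:vc}
\opt(G)=\Omega-\gamma\tau(X).
\end{equation}

First let $T$ be a vertex cover of $X$. Start $H$ with $E_X$ and the edges $hv$ for $v\in T$, so that all requirements are met. In each ear, choose $x_0\in A$ adjacent to $y$ in $H$, and choose $x_i\in Z_i$ for $1\le i<t$. Join $x_{i-1}$ to all of $Z_i$ for $1\le i<t$. The network $H$ has $|E_X|+|T|+|N\setminus K|$ edges, none of them foreign. No edge of $G$ is stretched:
\begin{itemize}
\item Edges inside $K$, inside a set $Z_i$, or between $A$ and $Z_1$ have their ends within distance $2$.
\item Edges between $Z_{i-1}$ and $Z_i$ with $2\le i<t$ have their ends within distance $3$. They exist only if $t\ge3$.
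\item Every node of $Z_{t-1}$ is within distance $t-1$ of $x_0$, and hence within distance $t$ of $y$.
\end{itemize}
By \eqref{eq:norm}, $u(H|G)=\Omega-\gamma|T|$.

Conversely, let $H$ be any network on $N$. Suppose that it has $\kappa$ components and fails to meet $k$ requirements. Let $F$ be its set of edges inside $K$. Let $\mathcal E$ consist of the $Mk$ ears of the unmet requirements, and define $\chi$ as in Lemma~\ref{lem:ear}. Apply Lemma~\ref{lem:count} to the subgraph formed by $(K,F)$ and one crossing path from each of the $\chi$ crossed ears. Each such path has one more edge than it has inner nodes, so
\begin{equation}\label{eq:edges}
|E_H|\ge|F|+|N\setminus K|+\chi-(\kappa-1).
\end{equation}

Let $\ell$ be the number of stretched edges, of which $\ell_\infty$ join different components of $H$. If $\kappa\ge2$, edge connectivity gives $\ell_\infty\ge q\kappa/2$. Hence $\ell_\infty/2\ge\gamma(\kappa-1)$ in all cases. Since $\eta\le1$, the sum in \eqref{eq:norm} is at most
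\[
|E|-\eta(\ell-\ell_\infty)-\ell_\infty\le|E|-\frac{\eta}{2}\ell-\frac{\ell_\infty}{2}\le|E|-\frac{\eta}{2}\ell-\gamma(\kappa-1).
\]
Combining this with \eqref{eq:edges}, and then using Lemma~\ref{lem:ear} and $\lambda M\ge\gamma$, we obtain
\begin{align*}
u(H|G)&\le|E|-\gamma|N\setminus K|-\gamma|F|-\Bigl(\delta f(H)+\frac{\eta}{2}\ell+\gamma\chi\Bigr)\\
&\le|E|-\gamma|N\setminus K|-\gamma(|F|+k).
\end{align*}
For each unmet requirement, add to $F$ one edge that meets it. The enlarged set contains $E_X$, and the nodes that it joins to $h$ form a vertex cover $T$ of $X$. Thus $|F|+k\ge|E_X|+|T|$, and $u(H|G)\le\Omega-\gamma|T|$. This proves \eqref{eq:vc}, and with it NP-completeness.

The cover $T$ was obtained from $H$ in polynomial time, and satisfies
\[
|T|-\tau(X)\le\frac{\opt(G)-u(H|G)}{\gamma}.
\]
Also $\opt(G)\le|E|=O(|V|)$, while $\tau(X)\ge|V|/2$ because $X$ is cubic. The construction is therefore an L-reduction.
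\end{IEEEproof}

\subsection{Relation to Other Network Design Problems}

Encoding a cover by the edges at a hub is familiar from hardness proofs for sparse spanners \cite{Kor}. A spanner, however, must be a subgraph of $G$ and must serve every edge of $G$. A best response may use foreign edges, serve some pairs poorly, or be disconnected. Lemma~\ref{lem:ear} accounts for the first two possibilities, and the edge connectivity of $G$ accounts for the third. The difference matters: if $b$ equals $1$ up to a distance $t\ge2$ and $0$ afterwards, the problem resembles the minimum $t$-spanner problem, yet it is tractable by Theorem~\ref{thm:main}.

NP-hardness is also known for a single node buying links into another network \cite{MS2}, for social optima in network creation games with metric edge lengths \cite{Fri}, and for designing a bounded-degree network for weighted demands \cite{Fig}. Those problems have existing edges, lengths or degree bounds, none of which appear in \eqref{eq:u}.

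\section{Approximability of Best Response Networks}
\label{sec:approx}

Among hard pairs, the achievable ratios depend strongly on the edge cost.

\begin{theorem}\label{thm:approx}
Fix a hard pair $(b,c)$.
\begin{enumerate}
\item If $c<b(1)$, there is a polynomial-time algorithm with ratio
\[
1+\frac{\bigl(b(1)-b(2)\bigr)\bigl(c-b(1)+b(2)\bigr)}{c\,\bigl(b(1)-c\bigr)}.
\]
Hence the problem is APX-complete.
\item If $c>b(1)+b(2)$, it is NP-complete to decide whether $\opt(G)>0$. Hence, unless P${}={}$NP, no polynomial-time algorithm has a finite ratio, even one that depends on $|N|$.
\end{enumerate}
\end{theorem}

For the values $b(1)=3$ and $b(2)=c=2$ used in the reduction of \cite{MS}, the first part gives the ratio $3/2$.

\subsection{Medium Edge Costs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}, part 1]
Return the better of two networks: $G$ itself, and a star on the node set of each component of $G$. Their utilities are $u_1=(1-\gamma)|E|$ and $u_2\ge|E|-c\rk E$. Since $\gamma<1$, adding an edge to $F$ never decreases $|F|-\gamma\rk F$. Lemmas~\ref{lem:part} and \ref{lem:bounds} therefore give
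\begin{align*}
\opt(G)\le|E|-\gamma\rk E&=\frac{\gamma}{c}\bigl(|E|-c\rk E\bigr)+\frac{\delta}{c}|E|\\
&\le\frac{\gamma}{c}u_2+\frac{\delta}{c(1-\gamma)}u_1
\le\Bigl(1+\frac{\gamma\delta}{c(1-\gamma)}\Bigr)\max\{u_1,u_2\}.
\end{align*}
This is the stated ratio, because $1-\gamma=b(1)-c$.
\end{IEEEproof}

\subsection{High Edge Costs}

Now suppose that $c>b(1)+b(2)$, that is, $\gamma>2$. Fix a positive integer $Q$ such that $Q\gamma$ and $Qc$ are integers.

The cliques in the previous reduction are profitable on their own, so they cannot be used here. We need a gadget that pays a prescribed reward when the designer builds a prescribed star, and yields no profit otherwise. The next lemma supplies it. The construction spreads the reward over so many ears that no violated ear can repay its loss. Its proof is in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Fix a hard pair with $\gamma>2$. Let $Y$ be a nonempty set of nodes, let $x\notin Y$, and let $R$ be a positive integer. In time polynomial in $|Y|$ and $R$, one can construct a set $C$ of new nodes and a set $E_C$ of edges on $C\cup Y\cup\{x\}$, each with an end in $C$, that have the following properties.
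\begin{enumerate}
\item[(a)] We have $|E_C|=\gamma|C|+R$. There is a set of $|C|$ edges of $E_C$, called \emph{spokes}, such that a network containing the spokes and all edges $xy$, $y\in Y$, stretches no edge of $E_C$.
\item[(b)] Every nonempty $S\subseteq C$ satisfies $|E_C[S]|\le\gamma(|S|-1)$.
\item[(c)] The gadget has a family of ears, each from $\{x\}$ to a node of $Y$, with disjoint bodies contained in $C$. For a node set $S$ and $y\in Y$, let $n_y(S)$ be the number of these ears that end at $y$ and have their whole backbone in $S$. Then, for every such $S$ and $y$,
\[
\phi(S):=|E_C[S]|-\gamma|S\cap C|\le\min\{R,\ \lambda n_y(S)\}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}, part 2]
Membership in NP is clear. We reduce from the question of whether $\alpha(X)>k$, where $X=(V,E_X)$ is cubic and $0\le k\le|V|$. By taking $Q$ disjoint copies of $X$ and multiplying $k$ by $Q$, we may assume that $Q$ divides both $|V|$ and $k$. Put
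\[
\sigma=\lfloor3c\rfloor+1-3c\in(0,1].
\]

The core of $G=(N,E)$ is $K=\{h\}\cup V\cup\{z_e:e\in E_X\}$. The only edges of $G$ inside $K$ are $hz_e$ for $e\in E_X$. Define
\begin{align*}
Y_v&=\{h\}\cup\{z_e:v\in e\}, & R_v&=3c+\sigma-3\qquad(v\in V),\\
Y_h&=V, & R_h&=c|V|-\sigma k.
\end{align*}
The rewards are integers, and they are positive since $c>2$. For each $x\in V\cup\{h\}$, attach a gadget from Lemma~\ref{lem:gadget} with parameters $(x,Y_x,R_x)$, using separate new nodes for each gadget. Denote its function $\phi$ by $\phi_x$. No other edges meet its new nodes, so its ears remain ears of $G$. The construction takes polynomial time.

Let $\Sigma_x=\{xy:y\in Y_x\}$. None of these star edges is in $E$. The stars are edge-disjoint, except that $\Sigma_h$ and $\Sigma_v$ share the edge $hv$.

Suppose that $X$ has an independent set $I$ with $|I|>k$. Let $H$ consist of the stars $\Sigma_x$ and the spokes of the corresponding gadgets, for $x\in I\cup\{h\}$. The stars have $|V|+3|I|$ edges, costing $c$ each. By (a), each of these gadgets contributes $R_x$ to \eqref{eq:norm}. Moreover, $3|I|$ distinct nodes $z_e$ are at distance $2$ from $h$. Therefore
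\[
u(H|G)\ge3|I|+(3c+\sigma-3)|I|+R_h-c\bigl(|V|+3|I|\bigr)=\sigma(|I|-k)>0.
\]

Now suppose that $\alpha(X)\le k$. We show that $u(H|G)\le0$ for every $H$. The utility is a sum over the components of $H$. We may thus assume that $H$ is connected on a nonempty node set $S$, and that all other nodes are isolated. If $S\cap K=\emptyset$, then summing (b) over the gadgets that meet $S$ gives
\[
u(H|G)\le|E[S]|-\gamma(|S|-1)\le0.
\]
So assume $S\cap K\ne\emptyset$.

Call $x\in V\cup\{h\}$ \emph{active} if $\Sigma_x\subseteq E_H$. Let $\Sigma$ be the union of the stars of the active nodes, and let $I$ be the set of active nodes in $V$. For each inactive $x$, choose $y\in Y_x$ with $xy\notin E_H$. Collect the ears of the gadget of $x$ that end at this $y$ and have their backbone in $S$. Let $\mathcal E$ be the family of all ears collected in this way. They are all violated, their bodies are disjoint, and their backbones are edge-disjoint. Define $f'$, $\ell'$ and $\chi$ as in Lemma~\ref{lem:ear}. By (c) and that lemma,
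\begin{equation}\label{eq:inactive}
\sum_{x\text{ inactive}}\phi_x(S)\le\lambda|\mathcal E|\le\delta f'+\eta\ell'+\frac{\gamma}{2}\chi.
\end{equation}

If $h\in S$, let $\nu$ be the number of nodes $z_e\in S$ such that $e$ has no end in $I$. If $h\notin S$, let $\nu=0$. Exactly $3|I|-|E_X[I]|$ edges of $X$ have an end in $I$. Counting the core edges and the gadget edges separately gives
\begin{equation}\label{eq:ES}
|E[S]|-\gamma|S\setminus K|\le3|I|-|E_X[I]|+\nu+\sum_x\phi_x(S).
\end{equation}

Next, apply Lemma~\ref{lem:count} twice to the connected graph $(S,E_H)$. Taking the subgraph formed by $(S\cap K,\Sigma)$ and $\chi$ crossing paths gives $|E_H|\ge|\Sigma|+|S\setminus K|+\chi$. If $\nu>0$, take instead the subgraph formed by $h$ and the active stars. It omits $S\setminus K$ and the $\nu$ nodes counted above, so $|E_H|\ge|\Sigma|+|S\setminus K|+\nu$. When $\nu=0$, this second bound follows from the first. Averaging the two bounds and using $\gamma/2\ge1$, we get
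\begin{equation}\label{eq:EH}
\gamma|E_H|\ge\gamma|\Sigma|+\gamma|S\setminus K|+\frac{\gamma}{2}\chi+\nu.
\end{equation}

The $\ell'$ stretched backbone edges lie in $E[S]$. Also $f(H)\ge|\Sigma|+f'$, because the edges of $\Sigma$ are foreign and lie inside $K$. Thus \eqref{eq:norm} gives
\[
u(H|G)\le|E[S]|-\eta\ell'-\gamma|E_H|-\delta|\Sigma|-\delta f'.
\]
Substitute \eqref{eq:inactive}--\eqref{eq:EH}, and use $\phi_x(S)\le R_x$ for active $x$. The result is
\begin{equation}\label{eq:final}
u(H|G)\le3|I|-|E_X[I]|+\sum_{x\text{ active}}R_x-c|\Sigma|.
\end{equation}

If $h$ is inactive, then $|\Sigma|=4|I|$, and the right-hand side of \eqref{eq:final} is $(\sigma-c)|I|-|E_X[I]|\le0$. If $h$ is active, then $|\Sigma|=|V|+3|I|$, and the right-hand side is
\[
\sigma(|I|-k)-|E_X[I]|\le\sigma\bigl(|I|-|E_X[I]|-k\bigr)\le\sigma(\alpha(X)-k)\le0.
\]
Here we used $\sigma\le1$ and the fact that deleting one end of every edge of $E_X[I]$ from $I$ leaves an independent set.

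We have shown that $\opt(G)>0$ if and only if $\alpha(X)>k$. An algorithm with any finite ratio returns a network of positive utility exactly when $\opt(G)>0$, which proves the last assertion.
\end{IEEEproof}

One might expect the same NP-completeness result for every hard pair with $c>b(1)$. The following example shows that this is false, unless P${}={}$NP.

\begin{example}\label{ex:limit}
Fix a rational $\varepsilon\in(0,1/2)$. Let $b(1)=10$, $b(2)=1$ and $b(k)=2\varepsilon$ for all finite $k\ge3$, and let $c=b(1)+\varepsilon b(2)$. This pair is hard. We claim that $\opt(G)>0$ if and only if $G$ has a triangle or $U_{3/2}(G)>0$. Both conditions can be tested in polynomial time.

Two sides of a triangle give utility $1-2\varepsilon>0$. If $U_{3/2}(G)>0$, then by Lemma~\ref{lem:part} some set $S$ induces a connected subgraph with $|E[S]|>\frac32(|S|-1)$. A spanning tree of this subgraph has utility at least
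\[
-\varepsilon(|S|-1)+2\varepsilon\bigl(|E[S]|-|S|+1\bigr)>0.
\]

Conversely, suppose that $G$ has no triangle and that $|E[S]|\le\frac32(|S|-1)$ for every nonempty $S$. Then any two nodes have at most three common neighbors. Consider a component of $H$ with node set $S$, with $g$ edges from $E$ and $f$ foreign edges, so that $g+f\ge|S|-1$. If an edge of $E[S]$ has its ends at distance $2$ in $H$, a shortest path between them uses a foreign edge. Paths with exactly one foreign edge account for at most $6f$ such edges, by the bound on common neighbors. Paths with two foreign edges account for at most $3f$, since their ends lie among the at most $2f$ ends of foreign edges. The utility of the component is therefore at most
\[
-\varepsilon g-cf+2\varepsilon(|E[S]|-g)+9f\le3\varepsilon(|S|-1-g)+(9-c)f\le(2\varepsilon-1)f\le0.
\]
\end{example}

\section{A Consequence for the Multi-Layer Formation Game}

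In the game with strategic substitutes of \cite{MS}, each player $i$ has a pair $(b_i,c_i)$ and builds one layer. Its utility is \eqref{eq:u}, with the complement of the union of the other layers as the reference network. A pure Nash equilibrium is constructed in \cite{MS}. Recognizing equilibria can nevertheless be hard.

\begin{corollary}
Fix two players such that $(b_1,c_1)$ is hard, $c_1>b_1(1)+b_1(2)$ and $c_2=b_2(1)-b_2(2)$. Then it is coNP-complete to decide whether two given layers form a Nash equilibrium.
\end{corollary}
\begin{IEEEproof}
A profitable deviation certifies a negative answer. For hardness, take any network $G$ and add an isolated node. This does not change the first player's optimum, since a node isolated in the reference network is isolated in every BR \cite[Lemma~6]{MS}. Let the first player choose the empty network and the second choose the complement of $G$. The second layer has diameter at most $2$, so its utility is $b_2(2)\binom{|N|}{2}$. This is optimal by \eqref{eq:basic}. The layers thus form an equilibrium exactly when $\opt(G)=0$ for the pair $(b_1,c_1)$. The result follows from Theorem~\ref{thm:approx}.
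\end{IEEEproof}

\section{Summary and Future Work}

For each fixed pair $(b,c)$, we showed that finding a best response network is either solvable in polynomial time or APX-hard, and gave an explicit criterion that separates the two cases. For hard pairs, a constant ratio is achievable when $c<b(1)$, while no finite ratio is achievable when $c>b(1)+b(2)$ unless P${}={}$NP.

Two questions remain open. (1) Which hard pairs with $b(1)\le c\le b(1)+b(2)$ admit a constant ratio? Example~\ref{ex:limit} suggests that the answer may depend on the benefits at large distances. (2) What is the best ratio when $c<b(1)$? We have not matched the ratio of Theorem~\ref{thm:approx} with a lower bound.

\appendices
\section{Proof of Lemma~\ref{lem:gadget}}
\label{app:gadget}

Call a graph \emph{sparse} if every nonempty node set $S$ spans at most $\gamma(|S|-1)$ edges. A sparse graph that attains this bound on its whole node set is strongly balanced in the sense of Ruci\'nski and Vince \cite{RV}. We borrow from the literature on balanced graphs the idea of spreading edges evenly around a cycle.

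\subsection{Wheels}

Put $D=\lceil\gamma\rceil+1$. Let $s>2D$ be a multiple of $Q$, and let $R$ be an integer with $0\le R\le s/2$. Define
\[
\rho=\gamma+R/s,\qquad o_i=\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor.
\]
Then $2\le o_i\le D$, and $o_{i+s}=o_i$ because $s\rho$ is an integer. The sum of any $k$ consecutive values $o_i$ lies strictly between $k\rho-1$ and $k\rho+1$.

The \emph{wheel} $W(s,R)$ has an \emph{apex} $x$ and \emph{rim} nodes $p_1,\dots,p_s$, with indices modulo $s$. The node $p_i$ \emph{owns} $o_i$ edges: the \emph{spoke} $xp_i$ and the edges $p_ip_{i+1},\dots,p_ip_{i+o_i-1}$. Since $s>2D$, no edge is listed twice, and the wheel has $\gamma s+R$ edges.

A \emph{run} of a node set $S$ is a maximal nonempty set of cyclically consecutive rim nodes in $S$. If a run is not the whole rim, its last node $p_i$ owns the \emph{exit edge} $p_ip_{i+1}$, whose other end is outside $S$. The whole rim owns exactly $\rho s$ edges. Hence, in either case,
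\begin{equation}\label{eq:run}
\text{a run $J$ owns at most $\rho|J|$ edges other than its exit edge.}
\end{equation}

\begin{lemma}\label{lem:wheel}
The subgraph of $W(s,R)$ induced by the rim is sparse. The whole wheel $W(s,0)$ is sparse.
\end{lemma}
\begin{IEEEproof}
Let $S$ be a nonempty set of rim nodes. It spans no spokes, so by \eqref{eq:run} it spans at most $(\rho-1)|S|\le(\gamma-\frac12)|S|$ edges. This is at most $\gamma(|S|-1)$ if $|S|\ge2\gamma$. If $|S|<2\gamma$, then $S$ spans at most $\binom{|S|}{2}\le\gamma(|S|-1)$ edges. Finally, if $R=0$ and a set $S$ contains the apex, then \eqref{eq:run} directly gives the bound $\gamma(|S|-1)$.
\end{IEEEproof}

Let $B=W(3DQ,0)$. This is a sparse graph of constant size with exactly $\gamma$ edges per rim node.

\subsection{Construction of the Gadget}

Let $L$ be the least multiple of $Q$ that is at least $2tD+\lceil1/(\gamma-2)\rceil$. Given $(x,Y,R)$, put
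\[
M=R\lceil4Q/\lambda\rceil,\qquad s=ML|Y|.
\]
Start with $W(s,R)$, using $x$ as its apex. Cut the rim into $M|Y|$ \emph{segments} of $L$ consecutive nodes. Label the segments by the nodes of $Y$, repeating one fixed ordering of $Y$ around the rim.

Omitting the first and last $tD$ nodes of a segment leaves $k\ge1/(\gamma-2)$ consecutive nodes. They own more than $k\gamma-1\ge2k$ edges, so one of them, say $p_i$, has $o_i\ge3$. Call it the \emph{root} of the segment, and delete the edge $p_ip_{i+2}$.

In place of this edge, attach a \emph{chain} from the root to the label $y$ of the segment, as follows. Put $x_1=p_i$. For $j=2,\dots,t-1$, attach a copy of $B$ with apex $x_{j-1}$ and new rim nodes, and let $x_j$ be one of these rim nodes. Then add the edge $x_{t-1}y$. When $t=2$, the chain is the single edge $p_iy$.

Let $C$ consist of the rim of $W(s,R)$ and the rims of all copies of $B$, and let $E_C$ be the resulting edge set. The gadget has size $O(R|Y|)$.

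Each segment gives an ear from $\{x\}$ to its label $y$. The body is the segment together with the new nodes of its chain, and the backbone is $xx_1\cdots x_{t-1}y$. Every crossing path in the gadget passes through all of $x_1,\dots,x_{t-1}$, which gives (E1). For (E2), a path avoiding $x$ and $y$ can leave the chain only through the root. Each rim edge moves fewer than $D$ positions, so in $t$ steps the path cannot leave the segment. No other chain is attached to that segment. The bodies of different ears are disjoint by construction.

\subsection{Verification of the Properties}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gadget}]
(a) The last edge of each chain replaces one deleted edge, and each copy of $B$ has $\gamma$ edges per new node. Thus $|E_C|=\gamma|C|+R$. Take the spokes of $W(s,R)$ and of all copies of $B$; there is one for each node of $C$. They put the ends of every edge of these wheels within distance $2$. For a last edge $x_{t-1}y$, the path $x_{t-1}\cdots x_1xy$ has length $t$ and uses only spokes and the edge $xy$.

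(b) Sparsity is preserved by deleting edges and by gluing two sparse graphs at a single node. The subgraph induced by $C$ arises in this way from the rim of $W(s,R)$ and copies of $B$. These are sparse by Lemma~\ref{lem:wheel}.

(c) Fix $S$. We first bound the contribution of one chain to $\phi(S)$. This is the number of its edges inside $S$, minus $\gamma$ times the number of its new nodes in $S$. By sparsity, each copy of $B$ contributes at most $0$. It contributes at most $-\gamma$ if it meets $S$ but its apex is outside $S$. The last edge contributes $1$ if both of its ends are in $S$, and $0$ otherwise. If $x_{t-1}\in S$ but some earlier $x_j$ is not, then some copy of $B$ meets $S$ and has its apex outside $S$. Hence the chain contributes at most $1$, and it contributes at most $0$ unless its label and all of $x_1,\dots,x_{t-1}$ are in $S$.

Accordingly, regard each chain as one edge owned by its root, in place of the deleted edge. Call a chain \emph{present} if its label and all of $x_1,\dots,x_{t-1}$ are in $S$. Call a remaining edge of $W(s,R)$ present if both of its ends are in $S$. For a run $J$ of $S$ on the rim of $W(s,R)$, let $\psi(J)$ be the number of present edges owned by $J$, minus $\gamma|J|$. We have shown that
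\[
\phi(S)\le\sum_J\psi(J).
\]

Fix $y\in Y$. Suppose that $J$ contains $j$ roots with label $y$, of which $j'$ have their whole backbone in $S$. Each of the other $j-j'$ roots owns a spoke or a chain that is not present. Spokes and chains are not exit edges, so \eqref{eq:run} gives
\begin{equation}\label{eq:psi}
\psi(J)\le\frac{R|J|}{s}-(j-j').
\end{equation}
Summing over the runs proves that $\phi(S)\le R$.

Any $2L|Y|$ consecutive rim nodes contain a whole segment with label $y$. Therefore $|J|<2L|Y|(j+1)$, and
\[
\frac{R|J|}{s}<\frac{2R(j+1)}{M}\le\frac{\lambda(j+1)}{2Q}.
\]
If $j=0$, then \eqref{eq:psi} gives $\psi(J)<1/Q$. Since $Q\psi(J)$ is an integer, $\psi(J)\le0=\lambda j'$. If $j\ge1$, then \eqref{eq:psi} gives $\psi(J)\le\lambda j-(j-j')\le\lambda j'$, because $\lambda\le1$. Summing over the runs proves that $\phi(S)\le\lambda n_y(S)$.
\end{IEEEproof}

\end{document}
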